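# Buying Low and Selling High in Several Securities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koolen and Vovk determined which capital guarantees, expressed in the upcrossings of a single price, an online trader can honour against every market. We extend their characterisation to any number of securities. For the promise to collect the best total reward over an arbitrary family of baskets, we give a necessary and sufficient integral test, identify the promises that cannot be improved, and construct a strategy that also withstands arbitrary bid–ask spreads. We then determine exactly which continuous increasing rules for combining rewards always allow an optimal investor to trade each security separately. Outside this class, watching the prices together can save an arbitrarily large factor.

*Keywords:* Online investment, upcrossings, probability-free option pricing, worst-case dependence

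## 1. Introduction

An investor trades in $d$ securities according to Figure 1. A security *upcrosses* $[a,b]$ if its price is at most $a$ at some time and at least $b$ at the same or a later time. Someone who foresaw this could multiply his money by $b/a$. Our investor knows neither when it will happen nor to which security.

> Prices start at $\omega^1_0=\dots=\omega^d_0=1$ and capital at $K_0=1$. In round $t=1,2,\dots$
> - Investor chooses positions $S_t\in\mathbb R^d$.
> - Market chooses prices $\omega_t\in[0,\infty)^d$. A price that has reached $0$ stays there.
> - $K_t:=K_{t-1}+\sum_i S^i_t(\omega^i_t-\omega^i_{t-1})$.
>
> Figure 1: Trading in $d$ securities

Imagine a fund that announces a reward function $G_i$ for each security and undertakes to

> hold at least $G_i(a,b)$ once any security $i$ has upcrossed $[a,b]$.

A bolder fund might promise the sum of the three best rewards, or the total reward of the best sector. Three questions arise.

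1. Which such promises can be kept, and which of those leave no slack?
2. What strategy keeps them?
3. Must that strategy watch all prices together, or can each security be left to its own desk?

Koolen and Vovk (2014) settled the first two questions for $d=1$. We settle them for every $d$ and every promise of the above kind. For the third, we characterise the rules for combining rewards under which separate desks are always optimal.

### 1.1. Related Work

We draw on two subjects: guarantees for one security, and worst-case dependence between random variables.

#### 1.1.1. One security

Dawid et al. (2011) characterised the guarantees that depend on the highest price, and Koolen and Vovk (2014) extended this to upcrossings. Let $D:=\{(a,b)\mid 0<a\le1,\ b\ge a\}$. A *candidate* is an upper semi-continuous $G:D\to[0,\infty)$ that decreases in $a$ and increases in $b$ (monotonicity is always meant weakly). It is an *adjuster* if some strategy has $K_t\ge G(a,b)$ whenever $[a,b]$ has been upcrossed by time $t$. An adjuster is *admissible* if no other adjuster is everywhere at least as large. Put

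$$\mu(I):=\int_I\frac{\mathrm da\,\mathrm db}{(b-a)^2},\qquad p(I):=1-e^{-\mu(I)},\qquad p_G(h):=p(\{G>h\}),$$

and $s_G:=\inf\{h\ge0\mid p_G(h)<1\}$. The *tail* $p_G$ is decreasing and right-continuous.

**Theorem 1** (Koolen and Vovk). *A candidate $G$ is an adjuster iff $\int_0^\infty p_G(h)\,\mathrm dh\le1$. It is admissible iff equality holds and $G\ge s_G$.*

They use the sets $\{G\ge h\}$, which changes the integrand at countably many points at most.

#### 1.1.2. Worst-case dependence

Lai and Robbins (1976) maximised the expected maximum of random variables with given marginals. Meilijson and Nádas (1979) did the same for a maximum of subset sums; see also Natarajan et al. (2009). The shape of our test (1), and the floors in (2), come from this work.

Those results allow every joint law. Market has less freedom, because Investor may use one price to bet on another, so a random Market needs prices that are martingales in a common filtration. Eckstein et al. (2021) study this constraint for marginals given at fixed dates, and Acciaio et al. (2024) study a related one for processes on a common clock. The preprint arXiv:2612.26661 shows that a common filtration excludes some joint laws of running maxima. Our main task is to find out when the constraint changes the required capital.

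### 1.2. Separate desks can overpay

Call a strategy *separate* if its position in each security depends only on that security's past prices. Since the protocol does not link the prices, one might expect separate strategies to be optimal. They can be worse by any factor.

Fix $n\ge2$ and $R>1$. For $l=1,\dots,n$ let

$$J^1_l:=[R^{-l},1],\qquad J^2_l:=[R^{l-n-1},R^{2l-n-1}].$$

Both intervals have ratio $R^l$, but a falling price meets the two families in opposite orders. Let $G_i(a,b)$ be the largest $R^l$ with $J^i_l\subseteq[a,b]$, or $0$ if there is none. We promise the *smaller* of the best rewards of securities 1 and 2.

Since $p((0,a]\times[b,\infty))=a/b$, both tails are at least $R^{-l}$ for $h<R^l$. Theorem 4(a) below, with the comonotone coupling, shows that a separate strategy needs capital at least

$$\int_0^\infty\min\{p_{G_1}(h),p_{G_2}(h)\}\,\mathrm dh\ \ge\ n(1-1/R).$$

Yet $1+6n/R$ suffices. The *threshold trade* on $[a,b]$ (Koolen and De Rooij, 2013) invests its stake when the price is first at most $a$, and sells when it is next at least $b$. Let $k_i$ be the largest integer $k$ such that security $i$ has been at or below $R^{-k}$, with $k_i=\infty$ at price $0$. Divide the capital as follows.

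- (i) Stake $2/R$ on each $J^i_l$. If this trade completes, keep half the proceeds and stake the other half, which is at least $1$, on the $l$-th interval of the other security.
- (ii) For each $J^i_l=[a,b]$, stake $1/R$ on $[a/R,b]$.
- (iii) Hold one unit until $k_1+k_2\ge n+1$. If at that moment $(k_1,k_2)=(l,n+1-l)$ with $1\le l\le n$, invest it in a security $i$ whose $k_i$ has just increased. Sell when the price reaches the right endpoint of $J^i_l$.

If the two best rewards differ, the cash kept in (i) covers the smaller. Suppose both equal $R^l$, and let $t$ be the first time by which both securities have reached the left endpoints of their $l$-th intervals. If one of them has already completed its upcrossing, the second stake in (i) earns $R^l$. Otherwise both reach their right endpoints after $t$. Then (ii) earns $R^l$ if $k_1>l$ or $k_2>n+1-l$ at time $t$, and (iii) earns it in the remaining case.

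### 1.3. Overview of results

Let $\mathcal B$ be a family of subsets of $\{1,\dots,d\}$, called *baskets*, that together contain every security. Let $\operatorname{conv}\mathcal B\subseteq[0,1]^d$ be the convex hull of their indicator vectors. A tuple of candidates $G=(G_1,\dots,G_d)$ is a *$\mathcal B$-adjuster* if some strategy ensures

$$K_t\ \ge\ \sum_{i\in B}G_i(a_i,b_i)$$

whenever $B\in\mathcal B$ and each $i\in B$ has upcrossed $[a_i,b_i]$ by time $t$. It is *admissible* if no other $\mathcal B$-adjuster $G'$ has $G'_i\ge G_i$ for all $i$. We write $p_i$ for $p_{G_i}$.

**Theorem 2** (Characterisation). *A tuple of candidates $G$ is a $\mathcal B$-adjuster iff*

$$\max_{q\in\operatorname{conv}\mathcal B}\ \sum_{i=1}^d\int_0^\infty\min\left\{q_i,\ 1-\exp\left(-\int_{G_i(a,b)>h}\frac{\mathrm da\,\mathrm db}{(b-a)^2}\right)\right\}\mathrm dh\ \le\ 1.\tag{1}$$

*The left-hand side equals the minimum over $z\in[0,\infty)^d$ of*

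$$C_G(z):=\max_{B\in\mathcal B}\sum_{i\in B}z_i+\sum_{i=1}^d\int_{z_i}^\infty p_i(h)\,\mathrm dh.\tag{2}$$

*The tuple is admissible iff (1) is an equality and $G_i\ge\max\{s_{G_i},z_i\}$ for every $i$ and every minimiser $z$.*

For $d=1$ the maximum is attained at $q=1$, and the minimisers of an adjuster's cost (2) form the interval $[0,s_G]$. So Theorem 1 is a special case. In general the $z_i$ are reward floors, all financed from one cash reserve.

**Theorem 3** (Representation). *A tuple of candidates $G$ is a $\mathcal B$-adjuster iff there are one-security adjusters $H_i$ and numbers $z_i,w_i\ge0$ with*

$$G_i\le z_i+w_iH_i\quad\text{for all }i,\qquad \max_{B\in\mathcal B}\sum_{i\in B}z_i+\sum_iw_i\le1.$$

*Every $\mathcal B$-adjuster is achieved by a separate strategy that never borrows or sells short, holds the promised amount in cash, and remains valid under arbitrary spreads.*

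By *spreads* we mean that Market quotes an ask, at which Investor buys, and a bid no larger than the ask, at which he sells. Both start at $1$, and a zero ask stays zero. An upcrossing of $[a,b]$ is then an ask of at most $a$ followed by a bid of at least $b$. Since Market may quote equal bids and asks, Theorem 2 holds unchanged in this harder game.

We now pass to general promises. An *aggregator* is a continuous increasing $\Psi:[0,\infty)^d\to[0,\infty)$. The associated promise is

$$K_t\ \ge\ \Psi\big(G_1(a_1,b_1),\dots,G_d(a_d,b_d)\big)\tag{3}$$

whenever each security $i$ has upcrossed $[a_i,b_i]$. Extend $\Psi$ to $[0,\infty]^d$ by monotone limits, and define

$$V_\Psi(G):=\sup\mathbb E\,\Psi(\xi_1,\dots,\xi_d),$$

where the supremum is over all joint laws on $[0,\infty]^d$ with $\mathbb P(\xi_i>h)=p_i(h)$ for all $i$ and $h\ge0$. Like (1), this quantity makes no reference to time. Whether it is the required capital depends on a finite obstruction.

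For a finite non-empty $\Gamma\subset[0,\infty)^d$, let $\Gamma_i$ be its $i$-th projection and let $N:=\{i\mid |\Gamma_i|\ge2\}$. Work in the space $\bigoplus_i\mathbb R^{\Gamma_i}$ of tuples of signed measures, and put

$$e_x:=(\delta_{x_1},\dots,\delta_{x_d}),\qquad E:=\operatorname{span}\{e_x-e_y\mid x,y\in\Gamma\}.$$

Let $T_i$ consist of the measures of total mass zero in the $i$-th summand. We call $\Gamma$ *locked* if $N\neq\emptyset$ and there are $u_i\in T_i$, $i\in N$, that are linearly independent modulo $E$.

We call $\Gamma$ a *contact set* of $\Psi$ if there are *potentials* $\phi_i:\Gamma_i\to\mathbb R$ such that $\sum_i\phi_i(x_i)\ge\Psi(x)$ on $\prod_i\Gamma_i$, with equality exactly on $\Gamma$.

**Theorem 4** (Dichotomy). *Let $\Psi$ be an aggregator.*

*(a) For every tuple of candidates $G$, a separate strategy can keep promise (3) from initial capital $c$ iff $c\ge V_\Psi(G)$.*

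*(b) If $\Psi$ has no locked contact set, the same holds for unrestricted strategies.*

*(c) If $\Psi$ has a locked contact set, there are candidates, each with finitely many values, for which (3) can be kept from less than $V_\Psi(G)$.*

For $d=2$, a locked contact set exists iff some $3\times3$ table of values of $\Psi$ has a unique best assignment (Section 4.3).

### 1.4. Outline

Section 2 expresses promises as options. Section 3 deduces Theorems 2 and 3 from a pricing formula, and Section 4 gives examples. The formula is proved in Section 5 and the dichotomy in Section 6. Section 7 concludes.

## 2. Reduction to Option Pricing

On a finite price sequence $\omega$, the *score* of security $i$ is

$$X_i(\omega):=\sup\{G_i(a,b)\mid(a,b)\in D,\ \omega^i\text{ upcrosses }[a,b]\}.$$

The interval $[1,1]$ is always upcrossed, and the score is finite because price zero is absorbing. Inserting prices into a sequence cannot lower a score. The basket promise asks for final capital at least

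$$X_{\mathcal B}:=\max_{B\in\mathcal B}\sum_{i\in B}X_i$$

on every finite sequence, and (3) asks for $\Psi(X_1,\dots,X_d)$.

The *upper price* $\overline{\mathbb E}[X]$ is the infimum of the initial capitals from which some strategy ends with at least $X(\omega)$ on every $\omega$. A *model* is a random price sequence with finitely many outcomes that is a martingale in $\mathbb R^d$. Outcomes of different lengths are padded by repeating the last prices. Every strategy has expected gain zero in a model, which gives:

**Fact 5.** *In every model, $\mathbb E X\le\overline{\mathbb E}[X]$.*

## 3. Characterisation of basket guarantees

The following formula is proved in Section 5.

**Theorem 6.** *The upper price $\overline{\mathbb E}[X_{\mathcal B}]$ equals both the left-hand side of (1) and $\min_zC_G(z)$. When finite, it is attained by a strategy with the properties listed in Theorem 3.*

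*Proof of Theorem 2.* Only admissibility remains. Let $G$ be a $\mathcal B$-adjuster. If $\min C_G<1$, the spare capital pays for adding a small constant to every $G_i$. Next, let $z$ be a minimiser, and replace $G_i$ by $\max\{G_i,s_{G_i},z_i\}$. This leaves $p_i(h)$ unchanged for $h\ge z_i$, because $p_i(h)=1=p(D)$ for $h<s_{G_i}$. So $C_G(z)$ is unchanged and the new tuple is a $\mathcal B$-adjuster. Both conditions are therefore necessary.

Suppose they hold, and let $G'\ge G$ be a $\mathcal B$-adjuster with tails $p'_i$. For a minimiser $z$ of $C_{G'}$,

$$1=\min C_G\le C_G(z)\le C_{G'}(z)\le1.$$

Hence $z$ minimises $C_G$, and $p'_i=p_i$ almost everywhere on $[z_i,\infty)$.

Assume that $G_i(a,b)<G'_i(a,b)$, and take any $h$ strictly between these values. By upper semi-continuity, $G_i<h$ near $(a,b)$. By monotonicity, $G'_i>h$ on $(0,a]\times[b,\infty)$. So $\{G'_i>h\}\setminus\{G_i>h\}$ has positive measure. Since $h>s_{G_i}$, the set $\{G_i>h\}$ has finite measure, and therefore $p'_i(h)>p_i(h)$. This holds on an interval of values $h>z_i$, a contradiction. ∎

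*Proof of Theorem 3.* Given the representation, keep $\max_B\sum_{i\in B}z_i$ in cash and put $w_i$ into a strategy for $H_i$. Conversely, take a minimiser $z$ and set $w_i:=\int_{z_i}^\infty p_i$. If $w_i>0$, then $H_i:=(G_i-z_i)^+/w_i$ is an adjuster by the case $d=1$. If $w_i=0$, then $G_i\le z_i$, since a non-empty set $\{G_i>h\}$ has positive measure, and we take $H_i:=0$. The strategy is supplied by Theorem 6. ∎

## 4. Example Adjusters

### 4.1. The best $k$ securities

Let the baskets be all sets of size $k$. Then (1) reduces to

$$\int_0^\infty\min\Big\{k,\ \sum_ip_i(h)\Big\}\,\mathrm dh\ \le\ 1.\tag{4}$$

Indeed, $\operatorname{conv}\mathcal B=\{q\in[0,1]^d\mid\sum_iq_i=k\}$, so the integral in (4) bounds the maximum in (1). For the reverse, let $y:=\inf\{h\ge0\mid\sum_ip_i(h)<k\}$. If $y=\infty$, both are infinite. Otherwise choose $q_i\in[p_i(y),p_i(y-)]$ with sum $k$, where $p_i(0-):=1$. Then $\min\{q_i,p_i(h)\}$ equals $q_i$ for $h<y$ and $p_i(h)$ for $h\ge y$, which gives equality.

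### 4.2. Nearly ideal rewards

Koolen and Vovk approximate the ideal reward $b/a$ by $(b-a)^\alpha/a^\beta$, where $0\le\beta<\alpha<1$. Its tail is $1-\exp(-\kappa h^{-1/\alpha})$ with $\kappa:=\alpha/(\alpha-\beta)$. Give all securities this reward. By Section 4.1, promising the sum of the best $k$ costs exactly

$$d\,\kappa^\alpha\int_0^{-\ln(1-k/d)}y^{-\alpha}e^{-y}\,\mathrm dy.$$

For fixed $k$ and large $d$ this is asymptotic to $\kappa^\alpha k^{1-\alpha}d^\alpha/(1-\alpha)$. Running the one-security strategy in every security costs an amount proportional to $d$.

### 4.3. Aggregators of two rewards

For $d=2$, view $\Gamma$ as the edge set of a bipartite graph on $\Gamma_1\sqcup\Gamma_2$, with $c$ components. The span of the $e_x$, $x\in\Gamma$, consists of the pairs of measures that give equal mass to the two sides of each component. Thus $(T_1\oplus T_2)/E$ has dimension $c-1$, and each $T_i$ maps onto it. Since $c\ge2$ implies $N=\{1,2\}$, the set $\Gamma$ is locked iff $c\ge3$.

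Suppose a contact set has at least three components, and choose edges $(x_k,y_k)$, $k=1,2,3$, from different ones. Summing potentials shows that the identity is the only permutation $\pi$ maximising $\sum_k\Psi(x_k,y_{\pi(k)})$. Conversely, if such an assignment problem has a unique maximiser, strict complementarity in linear programming makes its three pairs a contact set.

So Theorem 4(b) applies exactly when no $3\times3$ table of $\Psi$ has a unique best assignment. In the terminology of Develin et al. (2005), all finite tables have tropical rank at most two. The product and the minimum fail this test on $\{1,2,3\}^2$.

### 4.4. Two regimes per security

For any $d$, Theorem 4(b) covers every aggregator of the form

$$\Psi(x)=\max_{\eta\in\Sigma}\Big\{c_\eta+\sum_ig_{i,\eta_i}(x_i)\Big\},\qquad\Sigma\subseteq\{0,1\}^d.$$

This allows a bonus for each basket, and a second reward schedule for securities outside the basket.

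To see this, let $\Gamma$ be a contact set with potentials $\phi_i$. If $x\in\Gamma$ and $\eta$ attains the maximum at $x$, then $x_i$ maximises $g_{i,\eta_i}-\phi_i$ on $\Gamma_i$. Replacing $x_i$ by another maximiser keeps $x$ in $\Gamma$. So $\Gamma_i$ is covered by at most two classes, within each of which differences of point masses lie in $E$. Hence $E\cap T_i$ has codimension at most one in $T_i$.

If vectors $u_i$ locked $\Gamma$, we would have $T_i=(E\cap T_i)\oplus\mathbb Ru_i$ for $i\in N$. Their independence would then force $E=\bigoplus_i(E\cap T_i)$. This is impossible, because $E$ projects onto each $T_i$.

## 5. Proof of Theorem 6

Call $I\subseteq D$ *north-west* if $(a,b)\in I$ implies $(0,a]\times[b,\infty)\subseteq I$. We do not require $I$ to be closed. Its *frontier* $f(a):=\inf\{b\mid(a,b)\in I\}\in[a,\infty]$ is increasing, and

$$\mu(I)=\int_0^1\frac{\mathrm da}{f(a)-a}.$$

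A price sequence *upcrosses $I$* if it upcrosses some $[a,b]$ with $(a,b)\in I$.

### 5.1. Intuitive picture

Market would like to draw a random basket and give each of its members one of that security's best possible scores. It cannot simply draw the basket first, since one price might then reveal the future of another.

Instead it resolves each price move gradually, and chooses the relative speeds and directions so that the desired joint outcome stays possible. The intermediate prices can only raise the scores. This works unless it meets a locked set, and sets of indicator vectors are never locked.

This construction is Lemma 8. Lemmas 7 and 9 rework the one-security arguments of Koolen and Vovk into the forms we need.

### 5.2. Lower bound from Market strategy

A *tree* is a finite rooted binary tree with transition probabilities in $(0,1)$ and a non-negative price at each node. The root has price $1$, and the price of each internal node is the expected price of its child.

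**Lemma 7.** *There are trees $\mathcal T_n$, with path laws $\mathbb P_n$, such that every north-west set $I$ satisfies*

$$\liminf_{n\to\infty}\mathbb P_n(\text{the path upcrosses }I)\ge p(I).$$

*Proof.* Let $n\ge2$. Use states $(k,j)$ with price $j/n$, starting from $(n,n)$. From $(k,j)$, where $j\ge k\ge1$, drop to $(k-1,k-1)$ with probability $1/(j-k+2)$, and otherwise climb to $(k,j+1)$. The price is a martingale. Stopping it at $0$ or $n$ defines $\mathcal T_n$. The ceiling $n$ is reached with probability $1/n$, so it suffices to treat the process without the ceiling.

That process makes independent climbs from the prices $k/n$, $k=n,\dots,1$. The climb from $k/n$ reaches $j/n$ with probability $1/(j-k+1)$. It therefore exceeds $f(k/n)$, and upcrosses $I$, with probability at least $1/(nf(k/n)-k+2)$. Since $f$ increases, all climbs fail with probability at most

$$\exp\Big(-\sum_{k=1}^n\frac1{nf(k/n)-k+2}\Big)\le\exp\Big(-\int_{1/n}^1\frac{\mathrm da}{f(a)-a+3/n}\Big).$$

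This tends to $e^{-\mu(I)}$ by monotone convergence. ∎

Let $Q_\Gamma:=\operatorname{conv}\{e_x\mid x\in\Gamma\}$. This polytope consists of the tuples of marginals of laws on $\Gamma$. A *face* of $\Gamma$ is the set of those $x$ for which $e_x$ lies in a given non-empty face of $Q_\Gamma$, possibly $Q_\Gamma$ itself.

**Lemma 8** (Interleaving). *Take $d$ trees with labelled leaves. Suppose that the tuple of label laws lies in $Q_\Gamma$, and that no face of $\Gamma$ is locked. Then there are a model and, on the same probability space, a random leaf of each tree, such that:*

1. *each leaf has the law prescribed by its tree;*
2. *the prices of security $i$ contain, as a subsequence, the prices on the path to the $i$-th leaf;*
3. *the vector of labels always lies in $\Gamma$.*

*Proof.* The state of a tree will be either a leaf or a pair $(v,\theta)$, with $v$ an internal node and $0<\theta<1$. The pair represents the mixture giving weight $\theta$ to the first child of $v$ and $1-\theta$ to the second. It has a price, a law for the final leaf and a law for the label, all affine in $\theta$. Identify $v$ with the pair in which $\theta$ is its own transition probability, and identify $(v,1)$ and $(v,0)$ with the two children. These identifications preserve the price and both laws.

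Start every tree at its root. We keep the tuple $\lambda$ of current label laws in $Q_\Gamma$. Suppose some tree is unfinished, and let $\Delta$ be the face for which $\lambda$ lies in the relative interior of $Q_\Delta$. Then $\lambda_i$ has support exactly $\Delta_i$. In the next paragraph, $N$, $T_i$ and $E$ refer to $\Delta$.

For each unfinished tree $i$, let $u_i$ be the label law of the first child minus that of the second. Both children have positive weight, so $u_i\in T_i$. There are numbers $c_i$, indexed by the unfinished trees and not all zero, with

$$\sum_ic_iu_i\in E.$$

If $N$ is empty, this holds because all $u_i$ vanish. Otherwise every tree in $N$ is unfinished, and it holds because $\Delta$ is not locked.

Changing each $\theta_i$ to $\theta_i+yc_i$ changes $\lambda$ to $\lambda+y\sum_ic_iu_i$. The values of $y$ that keep all weights in $[0,1]$ and $\lambda$ in $Q_\Delta$ form a compact interval with $0$ in its interior. Market picks one of its two endpoints at random, with mean zero, and announces the resulting prices. Prices and leaf laws are thus martingales with respect to the history of all these choices.

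At either endpoint, some tree descends to a child or $\lambda$ enters a proper face of $Q_\Delta$. The dimension of the current face never increases. So the number of rounds is at most $\dim Q_\Gamma$ plus the sum of the depths of the trees.

The martingale property of the leaf laws gives 1. Whenever a tree descends, the child's price is announced, which gives 2. At the end $\lambda=e_x$ for the vector $x$ of labels, and $e_x\in Q_\Gamma$ forces $x\in\Gamma$. ∎

No subset of $\{0,1\}^d$ is locked. For such a set, each $T_i$ with $i\in N$ is a line. Non-zero vectors $u_i$ therefore span $\bigoplus_iT_i$, which contains $E$, and $E\ne\{0\}$ when $N\neq\emptyset$.

Now fix $q\in\operatorname{conv}\mathcal B$ and give each security a copy of $\mathcal T_n$. Let $Y_i$ be the $G_i$-score of the path in the $i$-th copy. Give label $1$ to its leaves in decreasing order of $Y_i$ until their probability is $q_i$, and label $0$ to the rest. To reach $q_i$ exactly, we may split one leaf into two children of the same price.

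Apply Lemma 8 with $\Gamma$ the set of indicator vectors of baskets. In the resulting model, the securities labelled $1$ always form a basket, and $X_i\ge Y_i$. By Fact 5,

$$\overline{\mathbb E}[X_{\mathcal B}]\ \ge\ \sum_i\mathbb E\big[Y_i\mathbf 1_{\{i\text{ has label }1\}}\big]=\sum_i\int_0^\infty\min\{q_i,\mathbb P_n(Y_i>h)\}\,\mathrm dh.$$

The event $Y_i>h$ says that the path upcrosses $\{G_i>h\}$. Lemma 7 and Fatou's lemma now give

$$\overline{\mathbb E}[X_{\mathcal B}]\ \ge\ \sum_i\int_0^\infty\min\{q_i,p_i(h)\}\,\mathrm dh.\tag{5}$$

### 5.3. Upper bound from Investor strategy

**Lemma 9.** *Let $H:D\to[0,\infty]$ decrease in $a$ and increase in $b$, and suppose that $c:=\int_0^\infty p(\{H>h\})\,\mathrm dh$ is finite. There is a one-security strategy with initial capital $c$ whose cash and holdings are non-negative, and which has at least $H(a,b)$ in cash once $[a,b]$ has been upcrossed. This remains true under spreads.*

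*Proof.* First let $H$ be the indicator of a north-west set $I$. If $\mu(I)=\infty$, keep $p(I)=1$ in cash. Otherwise $f(a)>a$ for all $a$, since $f(a)=a$ would give $\mu(I)\ge\int_0^a\mathrm dy/(a-y)=\infty$. Define

$$v(m):=1-\exp\Big(-\int_0^m\frac{\mathrm da}{f(a)-a}\Big),\qquad\sigma(m):=\frac{1-v(m)}{f(m)-m},$$

so that $v(m)=\int_0^m\sigma$ and $v(1)=p(I)$. For $0<m'<m$ with $f(m)<\infty$, monotonicity of $f$ gives

$$\frac{1-v(m)}{1-v(m')}\le\exp\Big(-\int_{m'}^m\frac{\mathrm da}{f(m)-a}\Big)=\frac{f(m)-m}{f(m)-m'}\le\frac{f(m)-m}{f(m')-m'}.$$

Also $\sigma(m)=0$ when $f(m)=\infty$. So $\sigma$ decreases, and

$$v(m')\le v(m)-(m-m')\sigma(m)\qquad(0\le m'\le m).\tag{6}$$

Let $m$ be the lowest positive ask so far. The *elementary strategy* for $I$ holds $\sigma(m)$ shares until the bid is at least $f(m)$, and then sells everything and stops.

Until the sale its cash is at least $v(m)-m\sigma(m)$, which is non-negative by (6) with $m'=0$. This bound holds initially. When the low falls to $m'$, buying the extra shares leaves at least

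$$v(m)-m\sigma(m)-m'\big(\sigma(m')-\sigma(m)\big)\ \ge\ v(m')-m'\sigma(m'),$$

again by (6). After the sale, the cash is at least $v(m)+\sigma(m)(f(m)-m)=1$. When an upcrossing of $[a,b]$ with $(a,b)\in I$ is completed, we have $m\le a$ and $f(m)\le b$. So the sale has happened by then.

For general $H$, integrate over $h$ the elementary strategies for the sets $\{H>h\}$. Their holdings are measurable in $h$, since $f$ and $v$ are monotone in $h$. The total holding is at most $c/m$, since $m\sigma(m)\le v(1)$ at each level. Once $[a,b]$ is upcrossed, every level $h<H(a,b)$ holds at least one unit of cash. ∎

Given $z$ with $C_G(z)<\infty$, keep $\max_B\sum_{i\in B}z_i$ in cash and apply Lemma 9 to $(G_i-z_i)^+$ in each security. This costs $C_G(z)$, keeps the promise, and has the properties listed in Theorem 3.

It remains to check that the bounds meet. If some $\int p_i$ is infinite, then $C_G$ is identically infinite, and so is the bound (5) for a basket containing $i$. Otherwise put

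$$L(q,z):=\sum_i\Big(q_iz_i+\int_{z_i}^\infty p_i(h)\,\mathrm dh\Big).$$

This function is continuous, affine in $q$ and convex in $z$. As $\operatorname{conv}\mathcal B$ is compact and convex, the minimax theorem (Sion, 1958) gives $\max_q\inf_zL=\inf_z\max_qL$. Since the $p_i$ decrease, $\inf_zL(q,z)$ is the right-hand side of (5). On the other side, $\max_qL(q,z)=C_G(z)$, whose infimum is attained because $C_G$ is continuous and $C_G(z)\ge\max_iz_i$. This proves Theorem 6. ∎

## 6. Proof of Theorem 4

Write $V:=V_\Psi(G)$. For a tuple of functions $\phi$ and a tuple of signed measures $\lambda$, write $\langle\phi,\lambda\rangle:=\sum_i\int\phi_i\,\mathrm d\lambda_i$.

### 6.1. The cost of separate trading

Part (a) combines the one-security lemmas with duality for marginal problems (Kellerer, 1984). We derive what we need from the finite case.

For an integer $r\ge1$, let $A_r:=\{0,2^{-r},2\cdot2^{-r},\dots,r\}$. For $x\in(0,\infty]$ let $\rho_r(x)$ be the largest element of $A_r$ strictly below $x$, and put $\rho_r(0):=0$. Then $\rho_r(x)\uparrow x$. For positive $h\in A_r$, we have $\rho_r(x)\ge h$ iff $x>h$.

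For a tuple $\lambda$ of laws on $A_r$, let $W(\lambda)$ be the largest expectation of $\Psi$ under a coupling of them. Linear programming duality gives

$$W(\lambda)=\min\Big\{\langle\phi,\lambda\rangle\ \Big|\ \sum_i\phi_i(x_i)\ge\Psi(x)\text{ on }A_r^d\Big\}.\tag{7}$$

For fixed $r$, the function $W$ is Lipschitz in total variation, because $\Psi$ is bounded on $A_r^d$.

Let $\lambda^r$ consist of the laws of the $\rho_r(\xi_i)$. Every coupling of these lifts to a coupling of the $\xi_i$, so $W(\lambda^r)\le V$. Monotone convergence under each coupling of the $\xi_i$ then shows that $W(\lambda^r)\to V$.

*Sufficiency.* Suppose $V<\infty$, and let $\phi^r$ attain (7) for $\lambda^r$. Replacing $\phi^r_i(x)$ by $\min_{y\ge x}\phi^r_i(y)$ preserves feasibility, since $\Psi$ increases, and does not raise the cost. So we may take the $\phi_i^r$ increasing. As $\sum_i\phi^r_i(0)\ge0$, adding constants with sum zero makes them non-negative.

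By Helly's selection theorem, along a subsequence the $\phi^r_i\circ\rho_r$ converge pointwise to increasing functions $\phi_i:[0,\infty]\to[0,\infty]$. Continuity of $\Psi$ and Fatou's lemma give

$$\sum_i\phi_i(x_i)\ge\Psi(x),\qquad\sum_i\mathbb E\,\phi_i(\xi_i)\le V.$$

A non-empty set $\{\phi_i>y\}$ has the form $(h,\infty]$ or $[h,\infty]$. Moreover $p(\{G_i>h\})=\mathbb P(\xi_i>h)$ and $p(\{G_i\ge h\})\le\mathbb P(\xi_i\ge h)$. So Lemma 9 guarantees $\phi_i\circ G_i$ at cost at most $\mathbb E\,\phi_i(\xi_i)$. Together these $d$ strategies keep promise (3) from capital $V$.

*Necessity.* Label the leaves of the $i$-th copy of $\mathcal T_n$ by $\rho_r(Y_i)$, and let $\lambda^{r,n}$ be the tuple of label laws. Lemma 9 and Fact 5 give $\mathbb P_n(Y_i>h)\le p_i(h)$. With Lemma 7, this shows that $\lambda^{r,n}\to\lambda^r$ as $n\to\infty$. Hence

$$\lim_{r\to\infty}\lim_{n\to\infty}W(\lambda^{r,n})=V.\tag{8}$$

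Extend an optimal coupling of the labels to a coupling of the paths, padded to a common length. This need not be a model. However, each price is a martingale in its own filtration, so a separate strategy has expected gain zero. If it keeps the promise, its initial capital is at least $W(\lambda^{r,n})$. Now (8) proves (a).

### 6.2. Without locked sets

Every face of a contact set $\Gamma$ is a contact set. Indeed, all the $e_x$ have the same total mass, so the face is cut out by a linear functional $\ell$: we have $\langle\ell,e_x\rangle\ge0$ on $\Gamma$, with equality exactly on the face. If $\phi$ is a tuple of potentials for $\Gamma$, then $\phi+\varepsilon\ell$ supplies potentials for the face when $\varepsilon>0$ is small.

Let $\phi$ attain (7) for $\lambda=\lambda^{r,n}$, and let $\Gamma\subseteq A_r^d$ be the set on which its constraint is an equality. This is a contact set. Every optimal coupling is concentrated on it, so $\lambda\in Q_\Gamma$. Under the hypothesis of (b), no face of $\Gamma$ is locked.

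Lemma 8 therefore gives a model whose vector of labels $x$ has marginals $\lambda$, lies in $\Gamma$, and satisfies $x_i\le X_i$ for all $i$. By Fact 5,

$$\overline{\mathbb E}[\Psi(X_1,\dots,X_d)]\ \ge\ \mathbb E\,\Psi(x)=\langle\phi,\lambda\rangle=W(\lambda^{r,n}).$$

Together with (8) and (a), this proves (b).

### 6.3. From a locked set to a cheaper strategy

Let $\Gamma$ be a locked contact set with potentials $\phi$, and let $\lambda$ consist of the marginals of the uniform law on $\Gamma$. We construct candidates that have several optimal separate strategies. Investor will save money by postponing the choice between them.

*The candidates.* For $0<\tau<1$ and small $\sigma>0$, put

$$b':=\frac1{2\tau-\sigma},\qquad b'':=1+\frac{1-\tau}\sigma,$$

$$I(\tau,\sigma):=\big((0,\tfrac12]\times[b',\infty)\big)\cup\big((0,1]\times[b'',\infty)\big).$$

Here $\frac12<b'<b''$. In the notation of Lemma 9, $v(\frac12)=\tau-\sigma/2$, and $1-v(m)=\sigma(b''-m)$ for $\frac12<m\le1$. So the elementary strategy for this set costs $\tau$, and holds exactly $\sigma$ shares until the price leaves $(\frac12,b'')$.

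For $i\notin N$, let $G_i$ be constant, equal to the only element of $\Gamma_i$. For $i\in N$, write $\Gamma_i=\{h_0<\dots<h_k\}$ and $\tau_j:=\lambda_i(\{h_j,\dots,h_k\})$, suppressing the index $i$. Then $1>\tau_1>\dots>\tau_k>0$.

There is a non-empty open set of small $(\sigma_1,\dots,\sigma_k)$ for which the thresholds $b'_j$ and $b''_j$ both increase strictly in $j$. For the $b'_j$ this follows from smallness. For the $b''_j$ it is arranged by letting the $\sigma_j$ decrease fast enough. The closed sets $I_j:=I(\tau_j,\sigma_j)$ are then nested. Put

$$G_i:=h_0+\sum_{j=1}^k(h_j-h_{j-1})\mathbf 1_{I_j},\qquad u_i:=\sum_{j=1}^k\sigma_j(\delta_{h_j}-\delta_{h_{j-1}}).$$

As the $\sigma_j$ vary, $u_i$ ranges over a non-empty open subset of $T_i$. Independence modulo $E$ means that a Gram determinant in the quotient space is non-zero. Because $\Gamma$ is locked, this polynomial in $(u_i)_{i\in N}$ is not identically zero. So we can choose the parameters to make the $u_i$ independent modulo $E$.

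Each $\xi_i$ now has law $\lambda_i$. The potentials give $V\le\langle\phi,\lambda\rangle$, and the uniform law on $\Gamma$ gives equality.

*A family of optimal separate strategies.* Let $\psi$ be any tuple of potentials for $\Gamma$. Each $\psi_i$ is increasing: every element of $\Gamma_i$ is a coordinate of some $x\in\Gamma$, and raising that coordinate cannot lower $\Psi$.

Let $S^\psi$ keep $\sum_i\psi_i(\min\Gamma_i)$ in cash and run, for each $i\in N$ and each $j$, the elementary strategy for $I_j$ with weight $\psi_i(h_j)-\psi_i(h_{j-1})$. Its capital satisfies $K^\psi_t\ge\sum_i\psi_i(X_i)$, so it keeps promise (3).

Fix a small $\gamma>0$, and let $t^*$ be the first time at which $|\omega^i_t-1|\ge\gamma$ for some $i\in N$. No elementary strategy changes its initial holding before $t^*$. Therefore

$$K^\psi_t=\Big\langle\psi,\ \lambda+\sum_{i\in N}(\omega^i_t-1)u_i\Big\rangle\qquad(t\le t^*).\tag{9}$$

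The $u_i$ remain independent modulo $\operatorname{span}\{e_x\mid x\in\Gamma\}=E\oplus\mathbb R\lambda$, because $\lambda$ has non-zero total mass while the $u_i$ and all elements of $E$ have mass zero. So for each $j\in N$ there is a linear functional $\ell^j$ that vanishes on this span and has $\langle\ell^j,u_i\rangle=\mathbf 1_{\{i=j\}}$.

Choose $\varepsilon>0$, independently of $\gamma$, so small that all the tuples $\phi\pm\varepsilon\ell^j$ are potentials for $\Gamma$. By (9),

$$K_t^{\phi\pm\varepsilon\ell^j}=K^\phi_t\pm\varepsilon(\omega^j_t-1)\qquad(t\le t^*).\tag{10}$$

*The saving.* Investor starts with $V-\varepsilon\gamma$ and copies the positions of $S^\phi$ until $t^*$. His capital is then $K^\phi_{t^*}-\varepsilon\gamma$. By (10), this is at least the capital of one of the strategies $S^{\phi\pm\varepsilon\ell^j}$. He copies that strategy from then on, and so keeps the promise at all times $t\ge t^*$.

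Before $t^*$, the vector of scores is $x^0:=(\min\Gamma_i)_i$, and his capital is at least $V-\varepsilon\gamma-\gamma\sum_{i\in N}|\langle\phi,u_i\rangle|$. For small $\gamma$ this suffices, provided that $V>\Psi(x^0)$. We have

$$V=\langle\phi,\lambda\rangle\ge\sum_i\phi_i(x^0_i)\ge\Psi(x^0).$$

Each $\lambda_i$ has full support, so equality throughout would make every $\phi_i$ constant. Monotonicity of $\Psi$ would then give $\Psi=\sum_i\phi_i$ on all of $\prod_i\Gamma_i$. So $\Gamma$ would be the full product, with $E=\bigoplus_iT_i$, and would not be locked. Hence $V>\Psi(x^0)$, which proves (c). ∎

## 7. Discussion/Conclusion

The integral test of Koolen and Vovk, together with its admissibility criterion, extends to arbitrary basket promises in any number of securities. For general aggregators, locked contact sets are the only obstruction to the optimality of separate trading.

### 7.1. Applications

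Take the prices to be the likelihood ratios of $d$ alternatives against one null hypothesis, all computed from the same data. An upcrossing marks a stretch of data on which an alternative beats the null. Condition (1) ensures that $X_{\mathcal B}$ has expectation at most one under the null at every stopping time. It is therefore a valid measure of evidence even though the basket and the stretches are chosen in hindsight. The models of Section 5.2 show that no weaker condition is valid for all non-negative martingales in a common filtration.

### 7.2. Future work

When $\Psi$ has a locked contact set, we have determined the cost of separate trading but not, in general, the upper price. Section 1.2 shows that their ratio is unbounded even for the minimum of two rewards. It also suggests that a formula for that case would have to record the order in which a falling price meets the level sets of each reward.

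## References

Acciaio, B., Kršek, D., Pammer, G., 2024. Multicausal transport: barycenters and dynamic matching. arXiv:2401.12748.

arXiv:2612.26661, 2026. E-processes in a common filtration: a dependence structure for merging p-values. Preprint.

Dawid, A. P., De Rooij, S., Grünwald, P., Koolen, W. M., Shafer, G., Shen, A., Vereshchagin, N., Vovk, V., 2011. Probability-free pricing of adjusted American lookbacks. arXiv:1108.4113.

Develin, M., Santos, F., Sturmfels, B., 2005. On the rank of a tropical matrix. In: Combinatorial and Computational Geometry. MSRI Publications 52, pp. 213–242.

Deville, J.-C., Tillé, Y., 2004. Efficient balanced sampling: the cube method. Biometrika 91, 893–912. (The mean-zero step to the boundary of a polytope in Lemma 8 follows the idea of this method.)

Eckstein, S., Guo, G., Lim, T., Obłój, J., 2021. Robust pricing and hedging of options on multiple assets and its numerics. SIAM Journal on Financial Mathematics 12, 158–188.

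Kellerer, H. G., 1984. Duality theorems for marginal problems. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 67, 399–432.

Koolen, W. M., De Rooij, S., 2013. Switching investments. Theoretical Computer Science 473, 61–76.

Koolen, W. M., Vovk, V., 2014. Buy low, sell high. Theoretical Computer Science 558, 144–158.

Lai, T. L., Robbins, H., 1976. Maximally dependent random variables. Proceedings of the National Academy of Sciences USA 73, 286–288.

Meilijson, I., Nádas, A., 1979. Convex majorization with an application to the length of critical paths. Journal of Applied Probability 16, 671–677.

Natarajan, K., Song, M., Teo, C.-P., 2009. Persistency model and its applications in choice modeling. Management Science 55, 453–469.

Sion, M., 1958. On general minimax theorems. Pacific Journal of Mathematics 8, 171–176.
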